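# Provable Limits of Compressive Summarization with Weakly Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive summarization can be posed as the maximization of a set function over rooted subtrees under a length limit. For monotone submodular objectives, a greedy algorithm over rooted paths is known to achieve ratio $\frac12(1-e^{-1/\lambda})$, where $\lambda$ bounds the number of leaves of a sentence tree. In this paper, we determine how far this guarantee can be improved by methods that tolerate some deviation from submodularity. We work in the value oracle model and assume that the objective, viewed as a function of rooted paths, is monotone and has submodularity ratio at least $\gamma$. For fixed $\lambda$ and fixed $0<\gamma<1$, the approximation threshold is exactly $1-e^{-\gamma/\lambda}$: every smaller ratio is attainable in polynomial time, and every larger one requires exponentially many queries. Since ratios arbitrarily close to $1-e^{-1}$ are attainable at $\gamma=1$, the threshold is discontinuous for every fixed $\lambda\ge2$. We show that the transition occurs when $1-\gamma$ is of order $1/\log n$, where $n$ is the document size.

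## 1 Introduction

Submodular maximization is a standard tool for extractive summarization, in which whole sentences are selected (Lin and Bilmes, 2010). A compressive summary may instead keep any rooted subtree of each sentence's dependency tree. Sakaue et al. (2018) call the resulting problem the *submodular tree knapsack problem* (STKP). They run the greedy algorithm on rooted paths and prove a $\frac12(1-e^{-1/\lambda})$-approximation guarantee, where $\lambda$ is the largest number of leaves in a sentence tree.

The dependence on $\lambda$ is severe. Their data have $\lambda\approx22$, which gives a guarantee of 2.2%. This loss looks like a price paid for speed. If $\lambda$ is fixed, we can list all compressed sentences in polynomial time, and standard knapsack techniques then give a ratio close to $1-e^{-1}$. If $\lambda$ is large, recursive greedy algorithms lose only a logarithmic factor in quasi-polynomial time (Ghuge and Nagarajan, 2020).

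These improvements assume exact submodularity. One stated purpose of the method of Sakaue et al. is to support the design of new objective functions, so it is natural to ask what happens when an objective is only nearly submodular. The usual measure of nearness is the *submodularity ratio* $\gamma$ of Das and Kempe (2011). Under a size constraint, the best approximation ratio is $1-e^{-\gamma}$, and a small deviation costs little.

We show that compressive summarization behaves differently. For any fixed $\gamma<1$, however close to one, the loss in $\lambda$ is unavoidable for every algorithm that makes subexponentially many queries. The path greedy algorithm, meanwhile, keeps its guarantee when paths are short relative to the length limit.

### 1.1 Our Contribution

Let $n$ be the number of textual units. Our results concern monotone objectives that are given by a value oracle and have submodularity ratio at least $\gamma$ as functions of rooted paths.

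1. **An exact threshold.** For fixed $\lambda$ and $0<\gamma<1$, exceeding $1-e^{-\gamma/\lambda}$ by a constant requires $2^{\Omega(n)}$ queries, even with unit lengths. Every smaller ratio is attainable in polynomial time. When paths are short relative to the length limit, the algorithm of Sakaue et al. already approaches the threshold.

2. **The location of the transition.** Fix $\lambda$ and let $\gamma$ tend to one as $n$ grows. If $(1-\gamma)\ln n\to0$, ratios arbitrarily close to $1-e^{-1}$ are attainable in polynomial time. If $(1-\gamma)\ln n\to\infty$, polynomially many queries cannot beat $1-e^{-1/\lambda}$ by a constant.

3. **Polynomial inapproximability.** For fixed $\gamma<1$ and unrestricted $\lambda$, every algorithm with quasi-polynomially many queries has ratio $O(n^{-1/5})$. Hence the logarithmic guarantees known for $\gamma=1$ do not extend to any fixed $\gamma<1$.

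Our lower bounds need $\gamma<1$. They are not claims about exactly submodular objectives.

### 1.2 Related Work

Morita et al. (2013) obtain a constant ratio for a class of submodular objectives by greedily choosing compressed sentences. For general monotone submodular objectives, STKP is a special case of submodular tree orienteering. Ghuge and Nagarajan (2020) approximate that problem within a factor $O(\log n/\log\log n)$ in quasi-polynomial time, for integer costs and polynomially bounded values. Călinescu and Zelikovsky (2005) give polylogarithmic guarantees for a covering version on trees.

Das and Kempe (2011) introduced the submodularity ratio and proved the $1-e^{-\gamma}$ guarantee under a size constraint. The lower bound closest to ours is that of Harshaw et al. (2019), who showed that this guarantee is optimal for polynomially many queries. Their bound applies to STKP, but it does not decrease with $\lambda$, and it tends to $1-e^{-1}$ as $\gamma\to1$.

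Under a matroid constraint, Chen et al. (2018) achieve ratio $(1+1/\gamma)^{-2}$ with a randomized algorithm. Thiery and Ward (2022) obtain better ratios under a two-sided assumption. Feldman and Ward (2026) show that the standard greedy algorithm has no constant ratio on partition matroids for any $\gamma<1$; see also Zhang et al. (2026). That discontinuity concerns one algorithm, whereas ours concerns the best ratio over all algorithms.

### 1.3 Overview of Our Approach

The submodularity ratio compares the gain of a set with the gains of its *single elements*. A summarizer, however, pays for the upper part of a sentence only once, so it must estimate the gain of a *group* of up to $\lambda$ leaves. We construct a function with ratio arbitrarily close to one for which such estimates are wrong by a factor of almost $\lambda$. While few groups are in use, the leaves of each group are completely redundant. Once many groups are in use, they are almost additive. We then hide these groups among many others whose leaves always remain redundant.

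For fixed $\lambda$, the redundancy has to fade over a very wide range of scales. We prove this by inserting the elements of each group at staggered random times, which yields the positive side of the transition.

## 2 Weak Submodularity

For a set function $F$, we write $F(B\mid A):=F(A\cup B)-F(A)$, and we identify an element $e$ with $\{e\}$. All objective functions below are monotone and vanish on the empty set. For $0<\gamma\le1$, such a function is *$\gamma$-weakly submodular* if

$$\sum_{e\in B}F(e\mid A)\ \ge\ \gamma\,F(B\mid A)\qquad\text{for all }A,B. \tag{1}$$

The largest such $\gamma$ is the submodularity ratio, and $\gamma=1$ is equivalent to submodularity. Property (1) is preserved when we restrict the ground set or replace $F$ by $F(\cdot\mid A)$.

## 3 Problem Statements

A document consists of $N$ disjoint rooted *sentence trees*. Their vertices form the set $V$ of textual units, and $n:=|V|$. Each $v\in V$ has a length $\ell_v>0$, and $\ell(S):=\sum_{v\in S}\ell_v$.

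A *summary* is a set $S\subseteq V$ that contains the parent of each of its non-root vertices. Its *parts* are its nonempty intersections with the sentences. It is *feasible* if $\ell(S)\le L$, where $L>0$ is the length limit. Given an objective $g:2^V\to\mathbb R_{\ge0}$, we seek a feasible summary of maximum value, and we denote this value by $\mathrm{OPT}$.

Let $P_v$ be the vertex set of the path from $v$ to the root of its sentence, and let $\mathcal P:=\{P_v:v\in V\}$. Following Sakaue et al. (2018), and naming each path by its lower endpoint, we define

$$f(X):=g\Big(\bigcup_{v\in X}P_v\Big)\qquad(X\subseteq V).$$

We let $\mathrm{STKP}(\lambda,\gamma)$ be the class of instances in which every sentence has at most $\lambda$ leaves and $f$ is $\gamma$-weakly submodular. If $g$ is submodular, then so is $f$, and hence the class contains all submodular instances. For $\gamma<1$, property (1) for $g$ need not imply (1) for $f$. Our hard instances satisfy both.

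An algorithm may be randomized and may query $g$ on any subset of $V$. It has ratio $\rho$ if, on every instance, it returns a feasible summary of expected value at least $\rho\cdot\mathrm{OPT}$.

## 4 Lower Bound

We first construct the function on the hidden groups and then embed it in a document. Throughout this section, $\lambda,s\ge1$ are integers, $0<\gamma<1$, and $0<\delta\le1/10$. The parameter $s$ controls the number of queries that we can withstand, and $\delta$ controls the accuracy. We set

$$\varepsilon:=\min\{\delta,1-\gamma\},\qquad K:=\min\Big\{e^{\lambda/(\varepsilon\delta)},\ \frac{\lambda e^{1/\varepsilon^2}}{\varepsilon\delta}\Big\}.$$

### 4.1 Block Function

Let $p_1:=\lceil se^{1/\varepsilon^2}\rceil$. Define a *capacity* $\tau$ by

$$\tau(p):=0\quad(p\le s),\qquad \tau(p):=\int_s^p\frac{\varepsilon\,dx}{\min\{x,p_1\}}\quad(p\ge s).$$

Thus $\tau$ grows logarithmically between $s$ and $p_1$, and linearly afterwards. Let $k$ be the least integer with $\tau(k)\ge\lambda/\delta$.

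Let $U$ be the disjoint union of blocks $U_1,\dots,U_k$, each of size $\lambda$. For $S\subseteq U$, let $p(S)$ be the number of blocks that $S$ meets. With $u(q,t):=qt/(q+t)$ and $u(0,0):=0$, we define

$$m(S):=\sum_{i:\,S\cap U_i\ne\emptyset}\Big[1+u\big(|S\cap U_i|-1,\ \tau(p(S))\big)\Big].$$

The first element of a block contributes one. The remaining elements together contribute at most the current capacity.

**Lemma 1.** *The function $m$ is monotone and has the following properties.*

1. *$m(S)\ge p(S)$, with equality if $p(S)\le s$.*
2. *$(1-\delta)\lambda k\le m(U)\le\lambda k$ and $s/\delta\le k\le6Ks$.*
3. *$m$ is $\frac1{1+\varepsilon}$-weakly submodular.*

*Proof.* See Appendix A. □

In particular, each whole block has value one, while the $k$ blocks together have value almost $\lambda k$.

### 4.2 Hard Instances

We set

$$M:=m(U)-s,\quad \alpha:=(1+\varepsilon)\gamma,\quad a:=\frac{\alpha}{M},\quad J:=\frac{\ln(1/\delta)}{a},\quad N:=\Big\lceil\frac{2eJk}{s}\Big\rceil .$$

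Here $\alpha\le(2-\gamma)\gamma<1$. Lemma 1 gives $1\le s\le\delta k$, and so

$$(1-3\delta)\lambda k\le M-1<M\le\lambda k. \tag{2}$$

It follows that $0<a<1$, $J\ge M\ge s$, and $N\ge k$.

The values of $m$ lie in $\{0,1,\dots,s\}\cup[s,s+M]$. On this set, we define the nonincreasing function

$$R(x):=\begin{cases}(1-a)^x & (x\le s),\\[2pt] (1-a)^s\big(1-\frac{x-s}{M}\big)^{\alpha} & (x\ge s).\end{cases}$$

The document has $N$ identical sentences. Each consists of a path of $D:=\lceil\lambda/\delta\rceil$ vertices starting at the root, with $\lambda$ leaves attached to its last vertex. All lengths are one, and $L:=k(D+\lambda)$. A set $S$ *touches* a sentence if it contains one of its leaves. Let $j(S)$ be the number of sentences that $S$ touches.

Given a set $I$ of $k$ sentences, we identify their leaf sets with $U_1,\dots,U_k$. Let $j_I(S)$ count the touched sentences outside $I$. The objective is

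$$g_I(S):=\min\big\{1-\delta,\ \ 1-(1-a)^{j_I(S)}R(m(S\cap U))\big\}.$$

**Lemma 2.** *Both $g_I$ and its path function are monotone and $\gamma$-weakly submodular.*

*Proof.* See Appendix B. □

**Theorem 1.** *Let $\lambda,s\ge1$ be integers, $0<\gamma<1$, and $0<\delta\le1/10$. The above instances of $\mathrm{STKP}(\lambda,\gamma)$ have unit lengths, sentences of length at most $\delta L$, and size*
$$n=O\big(\lambda^2K^2s/(\gamma\delta^2)\big).$$
*If $I$ is uniformly random, then any algorithm that makes at most $Q$ queries returns a feasible summary of value greater than*
$$(1+10\delta)\,(1-e^{-\gamma/\lambda})\,\mathrm{OPT}$$
*with probability at most $(Q+1)2^{-s}$.*

*Proof.* See Appendix B. □

For fixed $\lambda$, $\gamma$, and $\delta$, the size is linear in $s$, so the query bound is exponential in $n$. For fixed $\gamma$ and $\delta$, the size is also polynomial in $\lambda$. This has the following consequence.

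**Corollary 1.** *For each fixed $0<\gamma<1$, there is $c>0$ such that, with $\lambda$ unrestricted, every algorithm for $\mathrm{STKP}(\lambda,\gamma)$ that makes at most $2^{cn^{1/5}}$ queries has ratio $O(n^{-1/5})$.*

*Proof.* Take $\delta=1/10$ and $s=\lambda$. Then $K=O(\lambda)$, and the instances have size $O(\lambda^5)$. For $Q\le2^{\lambda/2}$, Theorem 1 bounds the ratio by $2/\lambda+2^{1-\lambda/2}$. Given a large $n$, choose $\lambda=\Theta(n^{1/5})$ so that the size is at most $n$. Then pad the document with one-vertex sentences on which the objective does not depend. □

## 5 Matching Algorithms

Both algorithms in this section use the following procedure. It takes a feasible summary $S_0$ and a family $\mathcal C$ of summaries.

**Algorithm 1** Greedy$(S_0,\mathcal C)$

1. $S\leftarrow S_0$
2. **while** some $C\in\mathcal C$ has $g(C\mid S)>0$ **do**
3. &emsp;choose such a $C$ that maximizes $g(C\mid S)/\ell(C\setminus S)$
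4. &emsp;**if** $\ell(S\cup C)>L$ **then return** $S$
5. &emsp;$S\leftarrow S\cup C$
6. **return** $S$

### 5.1 Greedy Algorithm over Paths

**Theorem 2.** *Consider an instance of $\mathrm{STKP}(\lambda,\gamma)$ in which every rooted path has length at most $\delta L$, where $0<\delta<1$. Then Greedy$(\emptyset,\mathcal P)$ returns a summary of value at least $(1-e^{-(1-\delta)\gamma/\lambda})\,\mathrm{OPT}$.*

*Proof.* See Appendix D. □

With the same tie-breaking, the algorithm of Sakaue et al. (2018) makes the same choices until Algorithm 1 stops, and its later steps cannot lower the value. It therefore has the same guarantee. The instances of Theorem 1 satisfy the assumption of Theorem 2. Consequently, for every $\lambda$ and every fixed $\gamma<1$, their algorithm is optimal on this class up to a factor $1+O(\delta)$ among algorithms with polynomially many queries.

### 5.2 Greedy Algorithm over Compressed Sentences

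We next remove the assumption on lengths and treat $\gamma$ very close to one. The main ingredient is a bound on what is lost when elements are grouped.

**Lemma 3.** *Let $F$ be $\gamma$-weakly submodular on the disjoint union $B$ of nonempty blocks $B_1,\dots,B_k$, each of size at most $\lambda$. For every $n\ge\max\{k,3\}$, we have $\sum_iF(B_i)\ge\kappa F(B)$, where*

$$\kappa:=\max\Big\{\frac\gamma\lambda,\ \ 1-7\sqrt{\lambda\ln(1/\gamma)\ln n}-\frac1n\Big\}. \tag{3}$$

*Proof.* See Appendix C. □

**Theorem 3.** *For every integer $d\ge1$, there is a deterministic $n^{O(\lambda d)}$-time algorithm for $\mathrm{STKP}(\lambda,\gamma)$ whose ratio, for $n\ge3$ and $\kappa$ as in (3), is at least*
$$(1-e^{-\kappa})\Big(1-\Big(\frac2{d+1}\Big)^{\kappa}\Big).$$

*Proof.* See Appendix D. □

The algorithm does not need to know $\gamma$. Combining it with the lower bound gives the threshold.

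**Corollary 2.** *Fix $\lambda\ge1$ and $0<\delta<1$. The following hold for $\mathrm{STKP}(\lambda,\gamma)$.*

1. *For fixed $0<\gamma<1$, ratio $1-e^{-\gamma/\lambda}-\delta$ is attainable in polynomial time, and ratio $1-e^{-\gamma/\lambda}+\delta$ requires $2^{\Omega(n)}$ queries.*
2. *If $\gamma=\gamma(n)$ satisfies $(1-\gamma)\ln n\to0$, then ratio $1-e^{-1}-\delta$ is attainable in polynomial time.*
3. *If $\gamma=\gamma(n)\to1$ and $(1-\gamma)\ln n\to\infty$, then ratio $1-e^{-1/\lambda}+\delta$ requires $2^{\Omega(\sqrt n)}$ queries.*

*Proof.* For the algorithms, apply Theorem 3 with a sufficiently large constant $d$, and solve instances of bounded size exhaustively. We have $\kappa\ge\gamma/\lambda$ in part 1 and $\kappa\to1$ in part 2.

For the lower bounds, apply Theorem 1 with accuracy $\delta/20$. The stated ratios then force $(Q+1)2^{-s}\ge\delta/2$. In part 1, $K$ is constant, so an instance of size at most $n$ exists with $s=\Omega(n)$. In part 3, we have $1/\varepsilon=o(\ln n)$ and hence $K=n^{o(1)}$, so we may take $s=\lceil\sqrt n\rceil$ for large $n$. In both cases we pad as in Corollary 1. □

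For example, with two leaves per sentence, ratio 0.63 is attainable in polynomial time for submodular objectives. Ratio 0.40 requires exponentially many queries for every fixed $\gamma<1$.

### 5.3 Relation with Existing Work

Hiding an optimal set behind a symmetric function goes back to Nemhauser and Wolsey (1978). For $\lambda=1$, Theorem 1 recovers the threshold of Harshaw et al. (2019), and the profile $R$ follows the idea of their construction. A harmonic two-variable function also appears in the examples of Zhang et al. (2026). Theorem 2 is the usual greedy analysis, and for $\gamma=1$ it is essentially the bound of Sakaue et al. (2018). Theorem 3 uses compressed sentences as candidates, as Morita et al. (2013) do, together with partial enumeration (Khuller et al., 1999; Sviridenko, 2004). The new ingredients are Lemmas 1 and 3.

The results also apply without trees. Suppose that we must select $k$ out of $N$ disjoint groups of size $\lambda$, and that the objective is $\gamma$-weakly submodular on the elements. By Lemma 3, the induced function on groups has ratio at least $\gamma/\lambda$. The greedy algorithm therefore achieves $1-e^{-\gamma/\lambda}$ (Das and Kempe, 2011). The optimum of our hard instances consists of $k$ whole sentences, so Theorem 1 shows that this ratio is optimal for fixed $\lambda$ and $\gamma<1$.

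## 6 Conclusion and Discussion

We proved that $1-e^{-\gamma/\lambda}$ is the value oracle threshold of $\mathrm{STKP}(\lambda,\gamma)$ for fixed $\lambda$ and $0<\gamma<1$. Apart from the factor $\frac12$, the guarantee of Sakaue et al. (2018) is the limit of this threshold as $\gamma$ increases to one. For fixed $\lambda\ge2$, we also showed that the transition to $1-e^{-1}$ takes place when $1-\gamma$ is of order $1/\log n$.

The choice of relaxation matters. A stronger assumption requires $g(e\mid A)\ge\gamma\,g(e\mid B)$ whenever $A\subseteq B$; see Thiery and Ward (2022) for a comparison. Under that assumption, telescoping gives $\sum_i g(B_i\mid A)\ge\gamma\,g(\bigcup_iB_i\mid A)$, and the proof of Theorem 3 applies with $\kappa=\gamma$.

Our hard functions are artificial, and we do not know whether objectives used in practice show the same effect. We also leave open the exact threshold when $(1-\gamma)\ln n$ tends to a positive constant.

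## Appendix

### A Proof of Lemma 1

On $[0,\infty)^2$, the function $u$ is continuous, nondecreasing in each variable, and at most $q$. It is jointly concave, because $u(q,t)=q-q^2/(q+t)$. For $q+t>0$, its partial derivatives are

$$\partial_qu=\frac{t^2}{(q+t)^2},\qquad \partial_tu=\frac{q^2}{(q+t)^2}\le1.$$

Since $\tau$ is nondecreasing and $u(q,0)=0$, the monotonicity of $m$ and property 1 follow.

**Property 2.** For $q=\lambda-1$ and $t\ge\lambda/\delta$, we have $(1-\delta)q\le u(q,t)\le q$. This gives the bounds on $m(U)$. From $\lambda/\delta\le\tau(k)\le k/s$, we get $k\ge s/\delta$.

Next, $\tau(p)\ge\varepsilon\ln(p/s)$ for $p\ge s$, and $\tau(p)\ge\varepsilon(p-p_1)/p_1$ for $p\ge p_1$. Therefore

$$k\le\min\Big\{\big\lceil se^{\lambda/(\varepsilon\delta)}\big\rceil,\ \Big\lceil p_1\Big(1+\frac{\lambda}{\varepsilon\delta}\Big)\Big\rceil\Big\}\le6Ks.$$

**Property 3.** It suffices to consider disjoint $A,B\subseteq U$. Let $p:=p(A)$. In the sums below, $i$ ranges over the $p$ blocks that $A$ meets. For these blocks, put $q_i:=|A\cap U_i|-1$ and $y_i:=|B\cap U_i|$. Suppose that $B$ meets $z$ other blocks and has $w\ge z$ elements in them. Write $t:=\tau(p)$ and $t':=\tau(p+z)$, and set

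$$d_i:=u(q_i+1,t)-u(q_i,t),\qquad b_i:=u(q_i,\tau(p+1))-u(q_i,t).$$

An element of $B\cap U_i$ has gain $d_i$ at $A$. An element of a new block has gain $1+\sum_ib_i$. Since $b_i\ge0$ and $w\ge z$,

$$\sum_{e\in B}m(e\mid A)\ \ge\ w+\sum_i(y_id_i+zb_i). \tag{4}$$

The new blocks contribute at most $w$ to $m(A\cup B)$, and so

$$m(B\mid A)\ \le\ w+\sum_i\big[u(q_i+y_i,t')-u(q_i,t)\big]. \tag{5}$$

*Case $p<p_1$.* The function $u$ is concave in $q$ and 1-Lipschitz in $t$. Hence the $i$-th bracket in (5) is at most $y_id_i+(t'-t)$. If $p\ge1$, the slope of $\tau$ on $[p,\infty)$ is at most $\varepsilon/p$, so $p(t'-t)\le\varepsilon z$. This inequality also holds for $p=0$. Thus

$$m(B\mid A)\le w+\varepsilon z+\sum_iy_id_i,$$

which is at most $1+\varepsilon$ times the right-hand side of (4).

*Case $p\ge p_1$.* Now $t\ge1/\varepsilon$, and $\tau$ has constant slope $\nu:=\varepsilon/p_1\le1$ on $[p,\infty)$. Direct calculation gives

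$$d_i=\frac{t^2}{(q_i+t)(q_i+t+1)},\qquad b_i=\frac{\nu q_i^2}{(q_i+t)(q_i+t+\nu)}.$$

Since $q_i+t\ge1/\varepsilon$, we have $\partial_qu(q_i,t)\le(1+\varepsilon)d_i$ and $\nu\,\partial_tu(q_i,t)\le(1+\varepsilon)b_i$. By joint concavity, the $i$-th bracket in (5) is at most

$$y_i\,\partial_qu(q_i,t)+z\nu\,\partial_tu(q_i,t)\le(1+\varepsilon)(y_id_i+zb_i).$$

Comparing with (4) completes the proof. □

### B Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** The function $h(S):=1-R(m(S))$ on $U$ is monotone, takes values in $[0,1]$, and vanishes on $\emptyset$. We first show that it satisfies (1).

Fix $A,B\subseteq U$. Put $x:=m(A)$, $\Delta:=m(B\mid A)$, and $\Delta_e:=m(e\mid A)$. If $x=s+M$, all gains are zero. Otherwise, let $H:=\min\{M,\,M+s-x\}>0$. We claim that

$$R(x+\Delta)\ge R(x)\Big(1-\frac\Delta H\Big),\qquad R(x+\Delta_e)\le R(x)\Big(1-\frac{\alpha\Delta_e}H\Big). \tag{6}$$

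If $x\ge s$, then $R(x+y)/R(x)=(1-y/H)^\alpha$ for $0\le y\le H$. Both claims follow from $1-v\le(1-v)^\alpha\le1-\alpha v$ for $v\in[0,1]$.

If $x<s$, then Lemma 1 gives $x=p(A)$ and $\Delta_e\in\{0,1\}$. Here $H=M$, so the second claim holds with equality. For the first claim, let $i:=\min\{\Delta,s-x\}$, which is an integer. Then

$$\frac{R(x+\Delta)}{R(x)}=(1-a)^i\Big(1-\frac{\Delta-i}M\Big)^\alpha\ge\Big(1-\frac1M\Big)^i\Big(1-\frac{\Delta-i}M\Big)\ge1-\frac\Delta M .$$

This proves (6). Together with Lemma 1, it yields

$$\sum_{e\in B}h(e\mid A)\ge\frac{\alpha R(x)}H\sum_{e\in B}\Delta_e\ge\frac{\gamma R(x)\Delta}H\ge\gamma\,h(B\mid A).$$

We next check that two operations preserve (1).

- Let $h_1,h_2$ be $[0,1]$-valued $\gamma$-weakly submodular functions on disjoint ground sets, and consider $1-(1-h_1)(1-h_2)$. Put $\rho_i:=1-h_i(A)$. The gain of $B$ is at most $\rho_2h_1(B\mid A)+\rho_1h_2(B\mid A)$, with equality when $B$ is a singleton. Hence (1) holds.
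- Let $F$ satisfy (1), and consider $\min\{c,F\}$ for a constant $c>0$. If $F(A\cup\{e\})\ge c$ for some $e\in B$, then the truncated gain of $e$ equals that of $B$. Otherwise the gains of the elements of $B$ are unchanged, and the gain of $B$ does not increase. Hence (1) holds.

The function $1-(1-a)^{j_I(S)}$ is monotone and submodular, and it does not depend on $S\cap U$. Combining it with $h$ by the first operation and then truncating gives $g_I$. Finally, $g_I$ depends only on leaves, and the leaves in $\bigcup_{v\in X}P_v$ are exactly the leaves in $X$. The path function of $g_I$ is therefore $g_I$ itself. □

**Proof of Theorem 1.** Each sentence has length $L/k\le\delta L$. By (2), we have $J\le\lambda k/(\gamma\delta)$. Together with $k\le6Ks$ and $n=N(D+\lambda)$, this gives the size bound. The $k$ sentences of $I$ form a feasible summary, and $R(m(U))=0$. Hence $\mathrm{OPT}=1-\delta$.

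We compare $g_I$ with the monotone submodular function

$$g_0(S):=\min\big\{1-\delta,\ 1-(1-a)^{j(S)}\big\}.$$

Fix $S\subseteq V$, and let $p$ be the number of sentences of $I$ that it touches. If $p\le s$, then $g_I(S)=g_0(S)$ by Lemma 1. If $p>s$, then Bernoulli's inequality gives

$$R(m(S\cap U))\le R(p)\le(1-a)^s\Big(1-\frac1M\Big)^{\alpha(p-s)}\le(1-a)^p .$$

Thus $g_I(S)\ge g_0(S)$ in all cases. If $j(S)\ge J$, then $(1-a)^{j(S)}\le\delta$, and both functions equal $1-\delta$. If $j(S)<J$, a union bound gives

$$\Pr_I[p\ge s]\le\binom{j(S)}s\Big(\frac kN\Big)^s\le\Big(\frac{eJk}{sN}\Big)^s\le2^{-s}.$$

Consequently, $\Pr_I[g_I(S)\ne g_0(S)]\le2^{-s}$ for every fixed $S$.

Fix the random choices of the algorithm and run it on $g_0$. Its queries and its output $Y$ form at most $Q+1$ sets, none of which depends on $I$. With probability at least $1-(Q+1)2^{-s}$, the function $g_I$ agrees with $g_0$ on all of them. In that event the run on $g_I$ is identical, and it returns $Y$ with value $g_0(Y)$.

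Since $Y$ is feasible, $j(Y)\le L/D\le(1+\delta)k$. By (2),

$$-\ln(1-a)\le\frac{\alpha}{M-1}\le\frac{(1+\delta)\gamma}{(1-3\delta)\lambda k}.$$

Let $c:=(1+\delta)^2/(1-3\delta)\ge1$. Then $g_0(Y)\le1-e^{-c\gamma/\lambda}\le c\,(1-e^{-\gamma/\lambda})$.

It remains to divide by $\mathrm{OPT}=1-\delta$. The function $c/(1-\delta)$ is convex in $\delta$ on $[0,1/10]$, equals 1 at $\delta=0$, and is less than 2 at $\delta=1/10$. It is therefore at most $1+10\delta$. Averaging over the random choices of the algorithm completes the proof. □

### C Proof of Lemma 3

By monotonicity and (1),

$$\lambda\sum_iF(B_i)\ge\sum_{e\in B}F(e)\ge\gamma F(B).$$

This is the first bound in (3).

For the second bound, put $\xi:=\ln(1/\gamma)$. If $\xi=0$, then $F$ is submodular, and the bound follows from subadditivity. If $\lambda\xi\ln n>1$, the bound is trivial. We therefore assume $0<\lambda\xi\ln n\le1$ and set

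$$\eta:=\sqrt{6\xi\ln n/\lambda},\qquad \omega:=\eta+2\xi,\qquad \psi(x):=\frac{e^x-1}x .$$

**A random insertion process.** Let $\sigma_1,\dots,\sigma_k$ be independent, each with density $\varphi(x)=\eta e^{\eta x}$ for $x<0$ and $\varphi(x)=0$ for $x\ge0$. Enumerate $B_i$ as $e_{i,0},e_{i,1},\dots$, and let $e_{i,j}$ arrive at time $\sigma_i+j$. Let $A(t)$ be the set of elements that have arrived by time $t$, and let $G(t):=\mathbb E\,F(A(t))$.

The function $G$ is continuous. It satisfies $0\le G(t)\le ke^{\eta t}F(B)$, and it equals $F(B)$ for $t\ge\lambda-1$. Define

$$\mu_{ij}(t):=\mathbb E\,F\big(e_{i,j}\ \big|\ (A(t)\setminus B_i)\cup\{e_{i,0},\dots,e_{i,j-1}\}\big).$$

The set $A(t)\setminus B_i$ is independent of $\sigma_i$, and the arrival times are almost surely distinct. Summing the gains at the arrival times gives

$$G(x)=\int_{-\infty}^x\sum_{i,j}\varphi(t-j)\,\mu_{ij}(t)\,dt. \tag{7}$$

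**An integral inequality.** If $e_{i,j}$ arrives in $(t,t+1]$, then $A(t)\cap B_i=\{e_{i,0},\dots,e_{i,j-1}\}$. This event depends only on $\sigma_i$. Its probability is at most $\psi(\eta)\varphi(t-j)$, because $\varphi(x+y)\le e^{\eta y}\varphi(x)$ for $y\ge0$. Applying (1) to $A(t)$ and $A(t+1)\setminus A(t)$ and taking expectations, we obtain

$$\gamma\big(G(t+1)-G(t)\big)\le\psi(\eta)\sum_{i,j}\varphi(t-j)\,\mu_{ij}(t).$$

Let $\theta:=\gamma/\psi(\eta)<1$. Integrating over $t\le x$ and using (7) yields

$$G(x)\ge\theta\int_x^{x+1}G(t)\,dt. \tag{8}$$

**Comparison with an exponential.** We have $\psi(x)=e^{x/2}\cdot\frac{\sinh(x/2)}{x/2}$, and the second factor increases for $x>0$. Hence $\psi(\omega)\ge e^{\xi}\psi(\eta)$, that is, $\theta\psi(\omega)\ge1$. The function $F(B)e^{\omega(t-\lambda)}$ thus satisfies the reverse of (8). It follows that

$$Z(t):=G(t)-F(B)e^{\omega(t-\lambda)}$$

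satisfies (8). Moreover, $Z\ge0$ on $[\lambda-1,\lambda]$.

Let $T:=3\ln n/\eta$, and let $x$ minimize $Z$ on $[-T,\lambda]$. If $Z(x)<0$, then $x<\lambda-1$, and (8) for $Z$ gives $Z(x)\ge\theta Z(x)$. This contradicts $\theta<1$. Therefore

$$G(-T)\ge F(B)\,e^{-\omega(T+\lambda)}. \tag{9}$$

**Conclusion.** Each block has started by time $-T$ with probability $e^{-\eta T}$. Separating the outcomes in which one block has started from those in which at least two have started gives

$$G(-T)\le e^{-\eta T}\sum_iF(B_i)+k^2e^{-2\eta T}F(B).$$

We combine this with (9), using $k^2e^{-\eta T}\le1/n$:

$$\sum_iF(B_i)\ \ge\ \Big(e^{-2\xi T-\omega\lambda}-\frac1n\Big)F(B).$$

Finally, $2\xi T+\omega\lambda=2\sqrt{6\lambda\xi\ln n}+2\lambda\xi\le7\sqrt{\lambda\xi\ln n}$, where we used $\lambda\xi\le\lambda\xi\ln n\le1$. The bound follows from $e^{-y}\ge1-y$. □

### D Proofs of Theorems 2 and 3

**Lemma 4.** *Suppose that every member of $\mathcal C$ has length at most $b$. Let $O$ be a summary, and let $\beta,W>0$. Suppose that a subfamily $\mathcal D\subseteq\mathcal C$ has total length at most $W$ and satisfies*
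$$\sum_{C\in\mathcal D}g(C\mid S)\ge\beta\big(g(O)-g(S)\big)$$
*for every summary $S\supseteq S_0$. Then the output of Greedy$(S_0,\mathcal C)$ has value at least*
$$\big(1-e^{-\beta(L-b-\ell(S_0))/W}\big)\,g(O).$$

*Proof.* We may assume that the gap $g(O)-g(S)$ stays positive throughout the run. Then some candidate always has positive gain, so the run ends in line 4 with $\ell(S)>L-b$.

Let $\rho$ be the maximum ratio in line 3. Every $C\in\mathcal D$ satisfies $g(C\mid S)\le\rho\,\ell(C)$, so $\rho W\ge\beta(g(O)-g(S))$. A step that adds length $x$ therefore multiplies the gap by at most $1-\beta x/W\le e^{-\beta x/W}$. The initial gap is at most $g(O)$, and the total added length exceeds $L-b-\ell(S_0)$. □

We also use the fact that each part of a summary has at most $\lambda$ leaves. Indeed, its leaves have pairwise disjoint sets of descendants in the sentence tree.

**Proof of Theorem 2.** Let $O$ be optimal, let $X$ be the set of leaves of its parts, and let $\mathcal D:=\{P_v:v\in X\}$. Each path in $\mathcal D$ is no longer than the part containing it, so their total length is at most $\lambda L$. For every summary $S$,

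$$\sum_{v\in X}g(P_v\mid S)=\sum_{v\in X}f(v\mid S)\ge\gamma f(X\mid S)\ge\gamma\big(g(O)-g(S)\big).$$

Apply Lemma 4 with $S_0=\emptyset$, $\beta=\gamma$, $W=\lambda L$, and $b=\delta L$. □

**Proof of Theorem 3.** Let $S$ and $Y$ be summaries. Apply Lemma 3 to $f(\cdot\mid S)$, taking the leaf sets of the parts of $Y$ as blocks. This gives

$$\sum_{C\text{ a part of }Y}g(C\mid S)\ \ge\ \kappa\,g(Y\mid S). \tag{10}$$

Let $\mathcal C$ consist of all summaries with exactly one part. Each is determined by its leaves, so $|\mathcal C|\le n^\lambda$. For every feasible union $S_0$ of at most $d$ members of $\mathcal C$ and every $b\in\{\ell(C):C\in\mathcal C\}$, we run Greedy$(S_0,\{C\in\mathcal C:\ell(C)\le b\})$. We return the best output. The running time is $n^{O(\lambda d)}$.

If an optimal summary has at most $d$ parts, it occurs as $S_0$, and we are done. Otherwise, let $O_1,\dots,O_d$ be its $d$ longest parts, let $b:=\min_i\ell(O_i)$, and let $Y$ be the union of its other parts.

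For the analysis, start from $Y$ and add $d-1$ of the parts $O_i$, each time choosing one of largest gain. When $j$ of these parts remain, (10) shows that the chosen part closes at least a fraction $\kappa/j$ of the gap to $\mathrm{OPT}$. Let $S_0$ be the union of the added parts, and let $O':=S_0\cup Y$. Since $\sum_{j=2}^d1/j\ge\ln\frac{d+1}2$,

$$\mathrm{OPT}-g(O')\le\mathrm{OPT}\prod_{j=2}^d\Big(1-\frac\kappa j\Big)\le\Big(\frac2{d+1}\Big)^\kappa\mathrm{OPT}. \tag{11}$$

The omitted part has length at least $b$, so $W:=L-b-\ell(S_0)\ge\ell(Y)>0$. Let $\mathcal D$ be the family of parts of $Y$, each of which has length at most $b$. By (10), every summary $S\supseteq S_0$ satisfies

$$\sum_{C\in\mathcal D}g(C\mid S)\ge\kappa\big(g(O')-g(S)\big).$$

By Lemma 4, the run with this pair $(S_0,b)$ returns value at least $(1-e^{-\kappa})\,g(O')$. Together with (11), this proves the theorem. □
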